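\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Discontinuous transitions keep logarithmic-time Gibbs sampling\\ away from the Kesten--Stigum threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sarao Mannelli et al.\ argued that glassiness gives the Langevin algorithm a worse threshold than message passing in one solvable spherical model. They conjectured that the same happens to Monte Carlo chains in other inference problems. We prove a logarithmic-time form of this conjecture for low-rank matrix estimation with Gaussian noise and a centered, finitely supported prior of scalar or block type. If state evolution has a full-rank informative fixed point below the Kesten--Stigum threshold, then on an interval above that threshold the Gibbs sampler finds no correlation with the signal in $O(\log N)$ sweeps. This holds from every data-independent start and along any fixed finite ladder of temperatures. The result also covers the stochastic block model with any number $q\ge5$ of communities, when the degree grows as a power of $N$. For large $q$ the gap in signal-to-noise ratio is a factor at least of order $q/\log q$. For sparse PCA with small density $\rho$ it is exponential in $1/\rho$. The main step is an exact inequality between the autocorrelation of the out-of-equilibrium chain and the state evolution map.
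\end{abstract}

\section{Motivation}

Gibbs sampling is the default way to use a posterior distribution. Whether it works as soon as inference becomes algorithmically easy has been debated since the hard phase was first described. Early simulations of planted coloring and of the stochastic block model suggested that it shares the Kesten--Stigum (KS) threshold with belief propagation \cite{KZ,DKMZ}. Antenucci et al.\ \cite{AFUZ} then found glassy states inside the easy phase of sparse PCA and questioned this conclusion.

Sarao Mannelli et al.\ \cite{Marvels} tested the question on the spiked matrix-tensor model, whose Langevin dynamics obeys closed integro-differential equations. They found numerically a region where message passing succeeds and the Langevin algorithm does not. They predicted that such a region accompanies the glass transition for other samplers and other models. Angelini and Ricci-Tersenghi \cite{ART} observed one for simulated annealing in planted $5$-coloring and conjectured its boundary.

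Rigorous results have been of other kinds. Markov chains are known to recover Boolean or spherical spikes, which have no hard phase, in suitable ranges of parameters \cite{LMRRW,RW,GGY}. Free energy barriers imply slow recovery from specially chosen initial states \cite{GJS,BWZ,Bhamidi}, but do not show that a random start ends up behind the barrier. Lower bounds from natural starts are known for planted clique \cite{CMZ} and tensor PCA \cite{BGJ}, where the gaps are powers of the dimension. For discrete spins, mean-field equations have been proved for block dynamics over bounded times \cite{DGPZ}. Recovery from a random start takes a diverging time.

We prove that the predicted region exists for the block model and for rank-one estimation. We work on the scale of $O(\log N)$ passes over the data, on which power iteration succeeds everywhere above the KS threshold. We do not solve the glassy dynamics, and we assume no aging ansatz or replica scheme. We derive constraints on every state in which the chain spends a positive fraction of its time, and show that no such state amplifies the signal exponentially.

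\section{The low-rank matrix model}

Let $P$ be a law on $\R^n$ with finite support $\Omega$, mean zero and identity covariance. We call $P$ \emph{scalar} if $n=1$, and a \emph{block prior} if $|\Omega|=n+1$. In both cases the convex hull $\mathcal K$ of $\Omega$ is a simplex with $0$ in its interior. The labels $x_1^*,\dots,x_N^*$ are i.i.d.\ from $P$. We observe the symmetric matrix with zero diagonal
\begin{equation}\label{model}
Y_{ij}=\frac{\lambda}{N}\,x_i^*\cdot x_j^*+W_{ij},\qquad i<j .
\end{equation}
In the \emph{Gaussian channel} the $W_{ij}$ are i.i.d.\ $\mathcal N(0,1/N)$. Two priors are of particular interest.
\begin{itemize}
\item The \emph{Potts prior} is uniform on the $q$ points $x_c=\sqrt q\,(e_c-\mathbf 1/q)$ of $\mathbf 1^\perp\simeq\R^{q-1}$. Here $x_c\cdot x_{c'}=q\,1\{c=c'\}-1$.
\item The \emph{sparse prior} has mass $\rho/2$ at each of $\pm\rho^{-1/2}$ and mass $1-\rho$ at $0$.
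\end{itemize}

With the Potts prior and $q\ge4$ we also allow the \emph{graph channel}, which is the stochastic block model. Let $d=Np_0(1-p_0)\ge N^\epsilon$ for a fixed $\epsilon>0$. Edges are present independently with probability $p_0+\lambda\sqrt d\,x_i^*\cdot x_j^*/N$, and $Y_{ij}=(1\{i\sim j\}-p_0)/\sqrt d$. Then \eqref{model} holds. Given the labels, the $W_{ij}$ are independent, centered, bounded by $d^{-1/2}$, and have variance $(1+o(1))/N$.

For arrays indexed by sites we write $\ip fg=N^{-1}\sum_if_ig_i^T$ and $\|f\|_N^2=\tr\ip ff$. The norm $|\cdot|$ is Euclidean or Hilbert--Schmidt, $\|\cdot\|$ is the operator norm, and $\succeq$ is the semidefinite order. The prior and $\lambda$ stay fixed as $N\to\infty$.

\section{Bayes-optimal estimation and message passing}

The KS threshold is $\lambda=1$. Above it, $Y$ has outlying eigenvectors correlated with the labels \cite{BGN}, and $O(\log N)$ multiplications by $Y$ produce a correlated estimate.

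For a law $\nu$ on $\Omega$ and a matrix $S\succeq0$, define
\[
\Psi_\nu(S)=\Cov\big(\E[x\mid S^{1/2}x+g]\big),\qquad x\sim\nu,\quad g\sim\mathcal N(0,I).
\]
This map is continuous, increasing in $S$, and bounded by $\Cov(\nu)$. The state evolution of approximate message passing is $S\mapsto\lambda^2\Psi_P(S)$ \cite{LKZ}. We call the transition \emph{discontinuous} if
\begin{equation}\label{disc}
\Psi_P(S_*)\succ S_*\quad\text{for some }S_*\succ0 .
\end{equation}
By monotone iteration, this is equivalent to the existence of a positive definite fixed point for some $\lambda<1$.

For scalar priors, \eqref{disc} holds whenever recovery is information-theoretically possible below the KS threshold \cite{LM}. This includes the sparse prior with small $\rho$. For the Potts prior, $\Psi_P(sI)=\big(s+\frac{q-4}{2}s^2+O(s^3)\big)I$ \cite{LKZ}, so \eqref{disc} holds for every $q\ge5$.

\section{The Gibbs sampler and its analysis}

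Let $\pi_\beta$ be proportional to the prior times the likelihood raised to the power $\beta/\lambda$. The posterior is $\pi_\lambda$. In the Gaussian channel,
\begin{equation}\label{post}
\pi_\beta(\sigma)\propto\prod_iP(\sigma_i)\,\exp\Big(\beta\sum_{i<j}\Big[Y_{ij}\,\sigma_i\cdot\sigma_j-\frac{\lambda}{2N}(\sigma_i\cdot\sigma_j)^2\Big]\Big).
\end{equation}
In the graph channel the log-likelihood of a pair is affine in $Y_{ij}$, and $\sigma_i\cdot\sigma_j$ takes two values. Hence \eqref{post} is exact there too, after changing $\beta$ and $\lambda$ by $o(1)$.

Each site has a rate-one Poisson clock. When it rings, the spin is resampled from its conditional law under $\pi_\beta$. One unit of time is one sweep. A \emph{ladder} is a finite list of values $\beta\ge0$, independent of $N$. They are used in turn for arbitrary deterministic durations, which we call stages. The start $\sigma(0)$ is independent of $(x^*,Y)$. The overlap is $m_t=\ip{x^*}{\sigma(t)}$. We say that the sampler \emph{fails in logarithmic time} if
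\[
\sup_{t\le A\log N}|m_t|\longrightarrow0\quad\text{in probability, for every fixed }A .
\]

Fix $T=A\log N$ and draw $t$ uniformly from $[0,T]$. Let $\mathsf P_\ell$ be the semigroup of the stage containing $t$. Define the forecast of the spins and its noise field,
\[
u^\ell=\mathsf P_\ell\sigma,\qquad z^\ell=Wu^\ell ,
\]
both evaluated at $\sigma(t)$. Let $\mu$ be the empirical law over sites of $X_i=(u_i^\ell,z_i^\ell)_{\ell\in\mathbb Q_+}$. The triple $(\beta,m_t,\mu)$ is tight. A \emph{state} $(\beta,m,\mu)$ is a sample from one of its subsequential limits.

In a state we write $\E_\mu$ for expectation and $\sigma=u^0$. Appendix~\ref{A} shows that $C_\ell=\E_\mu[\sigma(u^\ell)^T]$ is symmetric and nonincreasing, and that $u^\ell\to\eta$ and $z^\ell\to z$ in $L^2(\mu)$ as $\ell\to\infty$. Since $\|W\|\le3$ with high probability,
\begin{equation}\label{nine}
\E_\mu(w\cdot z^\ell)^2\le9\,\E_\mu(w\cdot u^\ell)^2\qquad(w\in\R^n,\ 0\le\ell\le\infty).
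\end{equation}
Define the susceptibility, the frozen cavity field and the transformed correlation by
\[
\chi=C_0-C_\infty,\qquad b=z-\beta\chi\eta,\qquad S_\gamma=\int_0^\infty\gamma e^{-\gamma\ell}(C_\ell-C_\infty)\,d\ell .
\]
As $\gamma$ decreases from $\infty$ to $0$, the matrix $S_\gamma$ moves continuously from $\chi$ to $0$.

\begin{proposition}[Structure of states]\label{structure}
Almost surely on $\{m=0\}$, the following hold.

(a) Given $z^0$, the law of $\sigma$ is proportional to $P(x)\exp\big(\beta z^0\cdot x-\frac{\beta\lambda}2x^TC_0x\big)$.

(b) Given $b$, the law of $\sigma$ is
\begin{equation}\label{nub}
\nu_b(x)\propto P(x)\exp\Big(\beta b\cdot x+\frac{\beta^2}2x^T\chi x-\frac{\beta\lambda}2x^TC_0x\Big).
\end{equation}
Its mean is $\eta$, and its covariance $\Gamma_b$ satisfies $\E_\mu\Gamma_b=\chi$. Also, $\E_\mu[(\sigma-\eta)(z^0)^T]=\beta\chi^2$.

(c) For every $\gamma>0$,
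\begin{equation}\label{NR}
S_\gamma\succeq\E_\mu\Psi_{\nu_b}(\beta^2S_\gamma).
\end{equation}
\end{proposition}

Part (b) gives the Thouless--Anderson--Palmer equations \cite{TAP}. Part (c) is the central inequality. It says that the relaxing correlation cannot cross a region in which state evolution increases the overlap. It is a dense, out-of-equilibrium counterpart of the link between reconstruction and relaxation times in \cite{MS}.

\begin{proposition}[Stability of zero overlap]\label{growth}
Suppose there is $\vartheta<1$ such that, for every $A$ and every subsequential limit, $\lambda\beta\|\chi\|\le\vartheta$ almost surely on $\{m=0\}$. Then the sampler fails in logarithmic time.
\end{proposition}

The idea that only the short-time response affects the exponential growth rate of the overlap appears heuristically in \cite{Afraid}.

We also need two facts about $W$ alone. Call a law of $(\eta,z)\in\mathcal K\times\R^n$ \emph{thin} if $k=\operatorname{rank}\E[\eta\eta^T]\ge1$ and the law is carried by countably many compact sets, each covered by $O(\varepsilon^{1-k})$ balls of radius $\varepsilon$.

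\begin{lemma}\label{thin}
There is a weakly open set $\mathcal O$ of laws, depending only on $\mathcal K$ and containing every thin law, such that in almost every state the law of $(\eta,z)$ lies outside $\mathcal O$.
\end{lemma}

\begin{lemma}\label{sparse}
Let $\kappa(s)=c_0\sqrt{s\log(e/s)}$, with $c_0$ a large absolute constant. With high probability, for all $s\in(0,1]$ and all $a,a'\in\{0,\pm1,\pm2\}^N$ with at most $sN$ nonzero entries each, $|\ip a{Wa'}|\le s\kappa(s)+o(1)$.
\end{lemma}

These four statements are proved in the appendices.

\section{Behavior of the Gibbs sampler}

\begin{theorem}\label{main}
Let $P$ be a scalar or block prior satisfying \eqref{disc}, observed in the Gaussian channel. For every $\beta_{\max}$ there is $\lambda_1>1$ such that, for all $\lambda\in[1,\lambda_1)$ and all ladders with values in $[0,\beta_{\max}]$, the sampler fails in logarithmic time. The same holds in the graph channel for every $q\ge5$.
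\end{theorem}

Taking $\beta_{\max}=2$ covers the sampler of the exact posterior. When the transition is strongly discontinuous, the gap is large and uniform in the temperature.

\begin{theorem}\label{large}
There is an absolute constant $c>0$ such that, for every ladder, the sampler fails in logarithmic time in each of these cases:

(a) the Potts prior in either channel, with $q\ge4$ and $1\le\lambda^2\le c\,q/\log q$;

(b) the sparse prior in the Gaussian channel, with $\rho\le c$ and $1\le\lambda\le e^{c/\rho}$.
\end{theorem}

For the dense Potts model, the criterion of \cite{ART} places the annealing threshold at $1/\lambda_{\rm dyn}$, where $\lambda_{\rm dyn}$ is the spinodal of state evolution. Since $\lambda_{\rm dyn}^2\sim2\log q/q$ \cite{LKZ}, the bound in (a) has the conjectured order.

\section{Glassy nature of the Gibbs-hard phase}

At the KS threshold, the only state that could amplify the signal turns out to be the paramagnet. If the transition is discontinuous, the paramagnet violates \eqref{NR}: it is past its dynamical glass transition, and its correlations cannot decay.

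\begin{proof}[Proof of Theorem~\ref{main}]
Consider states with $m=0$ that satisfy Proposition~\ref{structure} and Lemma~\ref{thin}.

\emph{Step 1: Plefka's condition} \cite{Plefka}. On symmetric matrices, define $\mathcal T(S)=\beta^2\E_\mu[\Gamma_bS\Gamma_b]$. This map preserves the semidefinite order and is self-adjoint for the Hilbert--Schmidt product. Comparing the posterior mean with the best linear estimator gives
\[
\Psi_{\nu_b}(S)\succeq\Gamma_bS^{1/2}(I+S^{1/2}\Gamma_bS^{1/2})^{-1}S^{1/2}\Gamma_b\succeq\frac{\Gamma_bS\Gamma_b}{1+O(\|S\|)} .
\]
So \eqref{NR} gives $\mathcal T(S_\gamma)\preceq(1+o(1))S_\gamma$ as $\gamma\to0$. Since $\nu_b$ has full support, $\chi\succ0$ and hence $S_\gamma\succ0$. The spectral radius of $\mathcal T$ is therefore at most $1$, and so is its norm.

Let $v$ be a unit top eigenvector of $\chi$. Then $\mathcal T(vv^T)=\beta^2\|\chi\|^2vv^T+\Cov_\mu(\beta\Gamma_bv)$. Consequently
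\begin{equation}\label{rigid}
\beta\|\chi\|\le1,\qquad\text{and equality forces }\beta\Gamma_bv=v\ \text{ almost surely.}
\end{equation}

\emph{Step 2: compactness.} Suppose the theorem is false. By Proposition~\ref{growth}, there is a sequence of states with $\lambda\to1$ and $\beta\|\chi\|\to1$. By \eqref{nine} the laws of $b$ are tight, so we may pass to a limit. The limit has $\lambda=1$ and $\beta\|\chi\|=1$. It inherits \eqref{nub}, the identities $\chi=\E\Gamma_b$ and $C_0=\chi+\E[\eta\eta^T]$, the bound $\|\mathcal T\|\le1$, and \eqref{nine} for $\ell=\infty$. Its law of $(\eta,z)$ lies outside $\mathcal O$.

Let $\mathcal U$ be the range of $\E[\eta\eta^T]$. By \eqref{rigid} and \eqref{nine}, almost surely $\eta\in\mathcal U$ and
\begin{equation}\label{eqs}
\beta\Gamma_bv=v,\qquad z=b+\beta\chi\eta\in\mathcal U .
\end{equation}

\emph{Step 3: $\mathcal U=\{0\}$.} Suppose not. The mean map $b\mapsto\eta$ of the exponential family \eqref{nub} is an analytic diffeomorphism from $\R^n$ onto the interior $\mathcal K^\circ$. Thus \eqref{eqs} is an analytic condition on the point $\eta$ of the convex set $\mathcal U\cap\mathcal K^\circ$.

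If this condition does not hold identically, then $\eta$ lies in the zero set of a nonzero analytic function. Such a set is covered by countably many compact pieces of smooth hypersurfaces of $\mathcal U$: near each zero, use a derivative that vanishes there with nonzero gradient. Since $z$ is a smooth function of $\eta$, the law of $(\eta,z)$ is thin. This is a contradiction.

So \eqref{eqs} holds on all of $\mathcal U\cap\mathcal K^\circ$. Fix $w\in\mathcal U\setminus\{0\}$. For $t\in\R$, let $b_t$ minimize the log-partition function of \eqref{nub} over $tw+\mathcal U^\perp$. The minimum exists because $0\in\mathcal K^\circ$. The mean of $\nu_{b_t}$ lies in $\mathcal U$, so $b_t$ satisfies \eqref{eqs}. The second condition gives $b_t=tw+O(1)$.

As $t\to\pm\infty$, the law $\nu_{b_t}$ therefore concentrates on the face of $\mathcal K$ that maximizes $\pm w\cdot x$. By the first condition, $v$ is parallel to both faces. Disjoint faces of a simplex have no common direction, so this too is a contradiction.

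\emph{Step 4: the paramagnet.} We now have $\eta=z=b=0$ and $C_0=\chi$. For a block prior, $P$ is the only centered law on $\Omega$. Hence $\nu_0=P$, $\chi=I$ and $\beta=1$.

For a scalar prior, $\chi=1/\beta$ is the second moment of $\nu_0\propto Pe^{(\beta-1)x^2/2}$. That moment is at least $1$ if $\beta>1$ and at most $1$ if $\beta<1$. So again $\beta=1$ and $\nu_0=P$.

By \eqref{disc} and continuity, the states far along our sequence satisfy
\[
\chi\succeq\E_\mu\Psi_{\nu_b}(\beta^2S_*)\succ S_* .
\]
In such a state, $S_\gamma\succ S_*$ for large $\gamma$. By \eqref{NR} and monotonicity, $S_\gamma\succeq S_*$ implies $S_\gamma\succ S_*$. By continuity, $S_\gamma\succ S_*$ for all $\gamma>0$. This contradicts $S_\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{large}]
All implied constants in this proof are absolute. Let $\Delta=\sigma(t+\ell)-\sigma(t)$. By the exchangeability proved in Appendix~\ref{A}, the limiting mean of $\frac12\ip\Delta\Delta$ given the state is $C_0-C_\ell$. That of $\frac12\ip\Delta{W\Delta}$ is $\E_\mu[(\sigma-u^\ell)(z^0)^T]$. On $\{m=0\}$ these tend to $\chi$ and $\beta\chi^2$ as $\ell\to\infty$.

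(a) Use the coordinates of $\R^q$, and let $\rho_c=\mu(\sigma=x_c)$. Coordinate $c$ of $\Delta/\sqrt q$ has entries $0,\pm1$ and density at most $2\rho_c+o(1)$. Lemma~\ref{sparse} gives
\[
\beta\chi_{cc}^2\le\beta(\chi^2)_{cc}\le2\kappa(\rho_c)\chi_{cc}.
\]
Like $\ip\Delta\Delta$, the matrix $\chi$ has zero row sums and nonpositive off-diagonal entries. So $\|\chi\|\le2\max_c\chi_{cc}$, and $\beta\|\chi\|\le4\kappa(\max_c\rho_c)$.

It remains to bound $\rho_c$. Suppose $\rho_c\ge4/q$. At least $q/2$ colors have density at most $2/q$. Let $\bar x$ be the average of their vectors, and put $h=z^0\cdot(x_c-\bar x)/q$. By \eqref{nine}, $\E_\mu h^2\le18\rho_c$.

Note that $x_c^TC_0x_c=1+q(q-2)\rho_c$ and $\lambda(q-2)/2\ge q/4$. Proposition~\ref{structure}(a) and Jensen's inequality give
\[
\mu(\sigma=x_c\mid z^0)\le\frac2q\exp\big(\beta q\,(h-q\rho_c/8)\big).
\]
By Chebyshev's inequality, $\rho_c\le2/q+1152/(q^2\rho_c)$, and so $\rho_c\le35/q$. Thus $\lambda\beta\|\chi\|=O(\lambda\sqrt{\log q/q})$, and Proposition~\ref{growth} applies.

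(b) Put $s=\mu(\sigma\ne0)$, $h=\sqrt\rho\,z^0$ and $w=\lambda/(2\rho)\ge1$. As in (a), $\beta\chi\le2\kappa(s)$. Also $\chi\le C_0=s/\rho$. By Proposition~\ref{structure}(a), $\mu(\sigma\ne0\mid z^0)\le\exp(\beta(|h|-ws)/\rho)$.

If $\mu(|h|>ws/2)\le s/2$, this gives $s/2\le e^{-\beta ws/(2\rho)}$. Hence $\beta\chi\le2\log(e/s)/w$.

Otherwise, apply Lemma~\ref{sparse} with $a'=\sqrt\rho\,\sigma$, and with $a$ the sign of $h$ on $sN/2$ sites where $|h|>ws/2$. We obtain $ws/4\le\kappa(s)$, which implies $\kappa(s)=O(\log(e/s)/w)$.

In both cases $\beta\chi=O(\min\{\kappa(s),\log(e/s)/w\})$. Splitting at $s=w^{-2}$ gives $\beta\chi=O(\log(2w)/w)$. Thus $\lambda\beta\chi=O(\rho\log(\lambda/\rho))$, and Proposition~\ref{growth} applies.
\end{proof}

The gap in (b) is so large because glassiness combines with a second effect. At zero overlap, the last term of \eqref{post} depletes the support of the configuration.

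\section{Discussion and perspectives}

For the priors considered here, a first-order transition that creates a hard phase below the KS threshold also obstructs Gibbs sampling above it. Annealing along a fixed ladder does not remove the obstruction. The proof uses reversibility and the cavity method in place of closed dynamical equations, which is why it applies to discrete spins.

Three limitations should be kept in mind. First, we prove that the recovery time is superlogarithmic and do not exclude polynomial time. On that scale the aging part of the response matters, and we do not control it. Second, we prove no matching recovery guarantee, so the exact threshold conjectured in \cite{ART} remains open. Third, the degree must grow as a power of $N$, whereas the simulations of \cite{KZ,DKMZ,ART} use bounded degree.

\appendix

\section{Local equilibrium}\label{A}

We may assume $\epsilon\le1/2$, and we take $\epsilon=1/2$ in the Gaussian channel. Put $\delta=N^{-\epsilon/2}$. With high probability, $\|W\|\le3$ \cite{BvH} and $\max|W_{ij}|\le\delta$. We work on this event, except when we integrate over a row of $W$. Implied constants may depend on the model, the ladder and fixed time lags.

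Spreading the prior over pairs, write
\[
\pi_\beta\propto\exp\sum_{i<j}H_{ij}(\sigma_i,\sigma_j),\qquad H_{ij}(x,y)=\beta W_{ij}\,x\cdot y+O(1/N).
\]
Let $\sigma^{jx}$ be $\sigma$ with spin $j$ set to $x$. Let $p_j(\cdot|\sigma)$, $\E_j$ and $\Cov_j$ refer to resampling spin $j$. The generator is $L=\sum_j(\E_j-1)$. Let $D_jf$ be the oscillation of $f$ as spin $j$ varies, and put $|Df|^2=\sum_j(D_jf)^2$.

\begin{lemma}\label{grad}
$\sup|D\mathsf P_\ell f|\le O(1)\,e^{O(\ell)}\sup|Df|$.
\end{lemma}

\begin{proof}
We follow the scheme of Bakry and \'Emery \cite{BE}. Fix $o\in\Omega$ and set $\nabla_{ix}f=f(\sigma^{ix})-f(\sigma^{io})$. Then $|\nabla f|^2=\sum_{i,x}(\nabla_{ix}f)^2$ is comparable to $|Df|^2$. A direct computation gives $\nabla_{ix}Lf-L\nabla_{ix}f=-\nabla_{ix}f+B_{ix}-B_{io}$, where
\[
B_{ix}=\sum_{j\ne i}\sum_y\big[p_j(y|\sigma^{ix})-p_j(y|\sigma)\big]\big[f(\sigma^{jy})+g(\sigma^{jy})\big],\qquad g=\nabla_{ix}f-\nabla_{i\sigma_i}f .
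\]
The part involving $f$ equals
\[
\sum_j\beta W_{ij}(x-\sigma_i)\cdot\Cov_j(\sigma_j,f)+O\Big(\sum_j(W_{ij}^2+N^{-1})D_jf\Big).
\]
Its $\ell^2$ norm over $i$ is $O(|Df|)$, because $\|W\|\le3$ and the symmetric matrix $(W_{ij}^2+N^{-1})$ has bounded row sums.

The first bracket in $B_{ix}$ sums to zero over $y$ and is $O(|W_{ij}|+N^{-1})\,p_j(y|\sigma)$. By Cauchy--Schwarz, the part involving $g$ is $O(\mathcal Q(g)^{1/2})$, where
\[
\mathcal Q(g)=Lg^2-2gLg=\sum_{j,y}p_j(y|\sigma)\big(g(\sigma^{jy})-g(\sigma)\big)^2 .
\]
Put $f_\ell=\mathsf P_\ell f$ and $\mathcal Q=\sum_{i,x}\mathcal Q(\nabla_{ix}f_\ell)$. Then
\[
(\partial_\ell-L)|\nabla f_\ell|^2\le O\big(|\nabla f_\ell|^2+|\nabla f_\ell|\,\mathcal Q^{1/2}\big)-\mathcal Q\le O(|\nabla f_\ell|^2).
\]
The maximum principle finishes the proof.
\end{proof}

Call $f:\Omega^N\to\R^N$ \emph{regular} if $\|f\|_N=O(1)$ and the matrices $J_{kj}=f_k(\sigma^{jx})-f_k(\sigma)$ have operator norm $O(1)$, uniformly in $\sigma$ and $x$. The second condition says that $|D\ip af|=O(\|a\|_N/\sqrt N)$ for fixed $a$. Vector-valued arrays are treated componentwise. Call a bounded function $\Phi$ \emph{macroscopic} if $|D\Phi|=O(N^{-1/2})$.

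Regularity is preserved by $W$ and, by Lemma~\ref{grad}, by $\mathsf P_\ell$. It is also preserved by sitewise maps with bounded first and second derivatives, because $(J_{kj}^2)$ has bounded row and column sums. Thus $\sigma$, $L\sigma$, $u^\ell$ and $z^\ell$ are regular.

If $f$ and $g$ are regular, then $\ip fg$ is macroscopic and $\|Lf\|_N=O(1)$. In particular, $\partial_\ell u^\ell$ and $\partial_\ell^2u^\ell=\mathsf P_\ell L^2\sigma$ are bounded in $\|\cdot\|_N$, uniformly in $\ell$. Put
\[
\mathcal E(f,g)=N^{-1}\sum_{k,j}\Cov_j(f_k,g_k).
\]

The next lemma rests on bounded entropy production, as in \cite{HS,LMRRW}. Its connection with the fluctuation-dissipation theorem goes back to \cite{CDK}.

\begin{lemma}\label{rev}
Let $f,g$ be regular, and let $\Phi$ be bounded with $|D\Phi|=O(1)$. For $t$ uniform in $[0,T]$,
\[
\E\big[\Phi\,\big(\ip f{Lg}+\mathcal E(f,g)\big)(\sigma(t))\big]\to0 .
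\]
The convergence is uniform given the implied constants.
\end{lemma}

\begin{proof}
Let $\mathsf p$ be the law of $\sigma(t)$ given $t$ and $(x^*,Y)$. Let $\mathsf p^j$ be the law after resampling spin $j$, and put $\mathcal D_t=N^{-1}\sum_j\mathrm{KL}(\mathsf p\|\mathsf p^j)$. Convexity and the chain rule give $\frac d{dt}\mathrm{KL}(\mathsf p\|\pi_\beta)\le-N\mathcal D_t$. This relative entropy is $O(N)$ at the start of each stage. Hence
\begin{equation}\label{diss}
\E\,\mathcal D_t=O(1/T).
\end{equation}

Let $G_j=\ip f{\E_jg-g}$. Regularity gives $\sum_j\max_xG_j(\sigma^{jx})^2=O(1/N)$. Squared Hellinger distance is at most relative entropy, so for any $G$,
\[
|\E_{\mathsf p}G-\E_{\mathsf p^j}G|^2\le2\,\mathrm{KL}(\mathsf p\|\mathsf p^j)\,(\E_{\mathsf p}G^2+\E_{\mathsf p^j}G^2).
\]
By Cauchy--Schwarz, $\E_{\mathsf p}\sum_j\Phi G_j=\E_{\mathsf p}\sum_j\E_j[\Phi G_j]+O(\mathcal D_t^{1/2})$. Finally, $\sum_j\E_j[\Phi G_j]=-\Phi\,\mathcal E(f,g)+O(|D\Phi|/\sqrt N)$.
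\end{proof}

We use three consequences. Below, $s$ is fixed, and $\approx$ means that the difference tends to zero in probability. The interval $[t,t+s]$ lies within one stage with probability $1-o(1)$.

\begin{enumerate}
\item[(E1)] If $\Phi$ is macroscopic, then $\Phi(\sigma(t+s))\approx\Phi(\sigma(t))$.

Take $f=\mathbf 1$ and $g=(\mathsf P_\ell\Phi)\mathbf 1$, and integrate over $\ell\le s$. This gives $\E[\Phi\,\mathsf P_s\Phi-\Phi^2]\to0$. Since $t$ is uniform, also $\E[\mathsf P_s\Phi^2-\Phi^2]\to0$.

\item[(E2)] If $\Phi$ is macroscopic and $f,g$ are regular, then $\E[\Phi(\ip f{\mathsf P_sg}-\ip{\mathsf P_sf}g)]\to0$.

Differentiate $\ip{\mathsf P_{s-\ell}f}{\mathsf P_\ell g}$ in $\ell$ and use the symmetry of $\mathcal E$.

\item[(E3)] If $f$ is regular with bounded entries, then $\mathcal E(f,\sigma)\approx-\ip f{L\sigma}$.

Take $\Phi$ to be the difference of the two sides. This is allowed because $\mathcal E(f,\sigma)$ is the average of the functions $\Cov_k(f_k,\sigma_k)$, each with bounded gradient.
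\end{enumerate}

Now pick a uniform site $i$. Pass to a further subsequence along which $(X_i(\sigma(t+s)))_{s\in\mathbb Q_+}$ converges in law, jointly with the state. We extend $\E_\mu$ to mean expectation given the state. Then $X(0)\sim\mu$, and by (E2) the pair $(X(0),X(s))$ is exchangeable. The Markov property gives $\E_\mu[u^\ell(s)\mid X(0)]=u^{\ell+s}(0)$. It follows that
\[
\E_\mu[u^\ell(u^{\ell'})^T]=C_{\ell+\ell'} .
\]

Hence $C_\ell$ is symmetric and positive semidefinite, and it is nonincreasing by Jensen's inequality. The derivative bounds extend $u^\ell$ and $z^\ell$ to curves in $L^2(\mu)$ with bounded Lipschitz derivatives. The response $R_\ell=-\partial_\ell C_\ell\succeq0$ is Lipschitz, and $\int_0^\infty R_\ell\,d\ell=\chi$. It is the limit of the macroscopic function $-\ip{u^\ell}{L\sigma}$.

The last display shows that $u^\ell$ is Cauchy as $\ell\to\infty$, and that $\E_\mu|u^\ell(s)-u^\ell(0)|^2=2\tr(C_{2\ell}-C_{2\ell+s})\to0$. Since $\|W\|\le3$, the same conclusions hold for $z^\ell$. Thus $\eta$, $z$ and $b$ exist and are constant in time. Moreover $C_\infty=\E_\mu[\eta\eta^T]$ and $\eta=\E_\mu[\sigma\mid b,\eta]$.

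\section{Dynamical cavity fields}\label{B}

We carry out the dynamical cavity method \cite{MPV} on a time window of bounded length. In a state, define
\[
g^\ell=z^\ell-\beta\int_0^\ell R_{\ell-s}\,u^s\,ds .
\]
Then $g^0=z^0$, and $g^\ell\to b$ as $\ell\to\infty$. The derivative $\partial_\ell g^\ell$ is bounded and continuous in $L^2(\mu)$.

\begin{lemma}\label{cav}
Given the state, for rational $s\le1$,
\[
g^\ell(s)=g^{\ell+s}(0)+s\beta R_\ell\,\sigma(0)+\zeta^\ell+O(s^{3/2}),
\]
with the error in $L^2$, uniformly in $\ell$. The family $(\zeta^\ell)$ is centered Gaussian, independent of $X(0)$, with covariance $C_{\ell+\ell'}-C_{\ell+\ell'+2s}$.
\end{lemma}

\begin{proof}
The cavity chain is obtained by setting $H_{ij}=0$ for all $j$, at every stage. Mark its objects with a superscript $(i)$. Put
\[
v^\ell=\mathsf P^{(i)}_\ell\sigma,\qquad\tilde g^\ell=\sum_{j\ne i}W_{ij}v_j^\ell .
\]
The array $v^\ell$ is regular and does not involve row $i$ of $W$. The function $\tilde g^\ell$ does not depend on $\sigma_i$, and $|D\tilde g^\ell|=O(1)$.

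For any $G$ we have $|(L-L^{(i)})G|=O(|DG|)$. Hence $Lv^\ell-\partial_\ell v^\ell$ is $O(N^{-1/2})$ in $\|\cdot\|_N$. By Duhamel's formula, so is $u^\ell-v^\ell$.

\emph{Three functions of row $i$.} Expanding $p_j$ around $p_j^{(i)}$ gives
\begin{equation}\label{drift}
(L-L^{(i)})\tilde g^\ell=\beta\Big[\sum_{j,k}W_{ij}W_{ik}\Cov_j^{(i)}(v_k^\ell,\sigma_j)\Big]\sigma_i+O(\delta).
\end{equation}
The covariation rate of $\tilde g^\ell$ and $\tilde g^{\ell'}$ is
\begin{equation}\label{bracket}
\sum_{j,y}p_j^{(i)}(y|\sigma)\big(\tilde g^\ell(\sigma^{jy})-\tilde g^\ell\big)\big(\tilde g^{\ell'}(\sigma^{jy})-\tilde g^{\ell'}\big)^T+O(\delta).
\end{equation}
Both sums are quadratic forms in row $i$. Their matrices have bounded operator norm and do not involve that row. The jumps of $\tilde g^\ell$ are linear forms in the row, of bounded norm.

Condition on the labels and on the rest of $W$. Under the cavity chain, $\sigma(t)$ is independent of row $i$. So, outside an event of probability $\exp(-N^{c})$ for some $c>0$, each quadratic form is within $o(1)$ of its normalized trace and all jumps are $o(1)$. To see this, write each form as a difference of squared seminorms. Then use Gaussian concentration, or Talagrand's inequality for convex Lipschitz functions of bounded independent variables \cite{BLM}.

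The true joint law of the row and the trajectory has relative entropy $O(T)$ with respect to the cavity law. Indeed, an update of $j\ne i$ contributes $O(W_{ij}^2+N^{-2})$, and an update of $i$ contributes at most $\log|\Omega|$. By the entropy inequality, the exceptional event has probability $O(T/N^c)$ under the true law.

\emph{The traces.} In \eqref{drift} the normalized trace is $\mathcal E(v^\ell,\sigma)+o(1)$. By (E3) it is asymptotic to $-\ip{u^\ell}{L\sigma}$, which converges to $R_\ell$.

In \eqref{bracket} the normalized trace is $(L-\partial_\ell-\partial_{\ell'})\ip{v^\ell}{v^{\ell'}}+o(1)$. The Dynkin martingale of a macroscopic function has variance $O(1/N)$. So the integral of this trace over times $t+r$ with $0\le r\le s$, taken at lags $\ell+s-r$ and $\ell'+s-r$, is asymptotic to
\[
\ip{u^\ell}{u^{\ell'}}(\sigma(t+s))-\ip{u^{\ell+s}}{u^{\ell'+s}}(\sigma(t)).
\]
By (E1), this is asymptotically determined at time $t$, and it converges to $C_{\ell+\ell'}-C_{\ell+\ell'+2s}$.

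\emph{Conclusion.} For every fixed $s$, Dynkin's formula now gives
\begin{equation}\label{dynkin}
\tilde g^\ell(\sigma(t+s))\approx\tilde g^{\ell+s}(\sigma(t))+\beta\int_0^sR_{\ell+s-r}\,\sigma_i(t+r)\,dr+\zeta^\ell .
\end{equation}
Here $R$ stands for its finite-$N$ version at time $t$, and $\zeta^\ell$ is a martingale increment. The error is bounded, so it also vanishes in $L^1$. The bracket has bounded rate, and the estimate on jumps gives Lindeberg's condition. The martingale central limit theorem, applied conditionally on time $t$, yields the stated Gaussian limit.

Take $\ell=0$ in \eqref{dynkin} and condition on time $t$. This shows that $\tilde g^s$ converges to $g^s$, jointly with the other variables. Finally, $R$ is Lipschitz and the clock of $i$ rings in $[t,t+s]$ with probability at most $s$. So the integral equals $sR_\ell\sigma_i(t)+O(s^{3/2})$ in $L^2$.
\end{proof}

\section{Structure of the states}\label{C}

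We prove Proposition~\ref{structure}. For functions $F,G$ of $X$, exchangeability gives
\begin{equation}\label{form}
\mathcal F(F,G):=\lim_{s\to0}\frac{\E_\mu[(F(s)-F(0))(G(s)-G(0))]}{2s}=-\lim_{s\to0}\frac{\E_\mu[F(0)(G(s)-G(0))]}{s},
\end{equation}
whenever either limit exists.

\emph{Part (a).} By \eqref{diss} and Pinsker's inequality, resampling $\sigma_i$ at time $t$ changes the joint law by $o(1)$ in total variation. It leaves $\tilde g^0$ and $\tilde g^\ell$ unchanged, and moves macroscopic functions by $o(1)$. It moves $u_i^\ell$ by at most $2\E\tr\mathcal E(u^\ell,u^\ell)+o(1)$ in mean square. By Lemma~\ref{rev}, this tends to $2\E\tr R_{2\ell}$, which vanishes along a sequence $\ell\to\infty$.

By \eqref{post}, the resampled spin has the law in (a), up to an error $O(|m_t|)+o(1)$. Let $N\to\infty$ and then $\ell\to\infty$. On $\{m=0\}$, the law in (a) is then the conditional law of $\sigma$ given $(z^0,b,\eta)$.

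\emph{Part (b).} Let $F$ be a bounded function of $(\sigma,b,\eta,g^{\ell_1},\dots,g^{\ell_k})$ with bounded derivatives. Apply \eqref{form} with $G=g^\ell$, and use Lemma~\ref{cav}. The event $\sigma(s)\ne\sigma(0)$ has probability at most $s$, so by H\"older's inequality it contributes $O(s^{5/4})$ to the first numerator. Therefore
\[
\E_\mu\big[F\,(\partial_\ell g^\ell+\beta R_\ell\sigma)\big]=-\sum_aR_{\ell+\ell_a}\,\E_\mu\nabla_aF ,
\]
where $\nabla_a$ is the gradient in $g^{\ell_a}$.

Put $\tilde C_\ell=C_\ell-C_\infty$ and $\xi^\ell=g^\ell-b-\beta\tilde C_\ell\sigma$. Integrating from $\ell$ to $\infty$ gives $\E_\mu[F\xi^\ell]=\sum_a\tilde C_{\ell+\ell_a}\E_\mu\nabla_aF$. This is Stein's characterization of the Gaussian law. Hence
\begin{equation}\label{gauss}
(\xi^\ell)\text{ is centered Gaussian with covariance }\tilde C_{\ell+\ell'}\text{, independent of }(\sigma,b,\eta).
\end{equation}

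In particular, $z^0=b+\beta\chi\sigma+\xi^0$ with $\xi^0\sim\mathcal N(0,\chi)$. Let $\nu$ be the law of $\sigma$ given $(b,\eta)$. By Bayes' rule, its law given $(z^0,b,\eta)$ is proportional to $\nu(x)\exp(\beta(z^0-b)\cdot x-\frac{\beta^2}2x^T\chi x)$. Comparison with (a) shows that $\nu=\nu_b$. The remaining claims follow from $\eta=\E_\mu[\sigma\mid b,\eta]$ and the formula for $z^0$.

\emph{Part (c).} Write $S=S_\gamma$, and define
\[
\bar u=\int_0^\infty\gamma e^{-\gamma\ell}u^\ell\,d\ell,\qquad y=\int_0^\infty\gamma e^{-\gamma\ell}(g^\ell-b)\,d\ell .
\]
By \eqref{gauss}, $y=\beta S\sigma+\xi$. Here $\xi$ is Gaussian, independent of $(\sigma,b)$, with covariance $V=\int\gamma^2\ell e^{-\gamma\ell}\tilde C_\ell\,d\ell$. Integration by parts gives $\int\gamma^2\ell e^{-\gamma\ell}R_\ell\,d\ell=\gamma(S-V)$, so $S\succeq V$.

Let $f(b,y)$ be bounded, with bounded derivatives in $y$. By Lemma~\ref{cav},
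\[
\mathcal F(f,f)=\gamma\,\E_\mu[\nabla_yf^T(S-V)\nabla_yf].
\]
Fix $w\in\R^n$. The Markov property gives $\mathcal F(F,w\cdot\bar u)=\gamma\,\E_\mu[F\,w\cdot(\sigma-\bar u)]$ for every bounded $F$. Also $\E_\mu[\sigma\bar u^T]=C_\infty+S$. Expanding $\E_\mu F^2+\gamma^{-1}\mathcal F(F,F)\ge0$ at $F=w\cdot\bar u-f$ gives
\begin{equation}\label{var}
w^T(C_\infty+S)w\ge2\E_\mu[(w\cdot\sigma)f]-\E_\mu\big[f^2+\nabla_yf^T(S-V)\nabla_yf\big].
\end{equation}

Let $\xi'\sim\mathcal N(0,S-V)$ be independent of everything else. Then $y+\xi'=\beta S\sigma+\mathcal N(0,S)$ is a Gaussian observation of $\sigma$ with signal-to-noise matrix $\beta^2S$. Put $\phi=\E[w\cdot\sigma\mid b,y+\xi']$, and choose $f=\E_{\xi'}\phi$. Then $\E_\mu[(w\cdot\sigma)f]=\E\phi^2$.

Projecting $\phi$ on affine functions of $\xi'$ gives $\E_{\xi'}\phi^2\ge f^2+\nabla_yf^T(S-V)\nabla_yf$. So the right side of \eqref{var} is at least
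\[
\E\phi^2=w^T\big(C_\infty+\E_\mu\Psi_{\nu_b}(\beta^2S)\big)w .
\]
This proves \eqref{NR}. \qed

\section{Linear response and growth of the overlap}\label{D}

Let $M_i$ be the martingale that jumps by $\beta(\sigma_i^{\rm new}-\E_i\sigma_i)$ whenever the clock of $i$ rings. Put $\alpha=N^{-\epsilon/20}$, so that $\delta=\alpha^{10}$. Define
\[
U_i(t)=\lambda\int_0^tm_{s-}\,dM_i(s),\qquad Z_t=m_t-\ip{U(t)}{\sigma(t)},\qquad I_t=\int_0^t|m_s|^2ds .
\]
Let $\mathcal A$ be the event that no clock rings more than $\log^2N$ times by time $T$. It has probability $1-o(1)$.

\begin{lemma}\label{linear}
Uniformly in $t\le T$, $\ \E\big[1_{\mathcal A}\,1\{I_t\le\alpha^2\}\,|Z_t|\big]=O(\alpha^2)$.
\end{lemma}

\begin{proof}
Fix $i$. Let $G$ be a bounded function of the clocks, the trajectory up to $t$, the other labels, and the entries of $Y$ outside row $i$. Assume that $G$ vanishes unless $\mathcal A$ holds and $I_t\le3\alpha^2$. We claim that
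\begin{equation}\label{stein}
\E[(x_i^*-U_i(t))\,G]=O(\alpha^2).
\end{equation}

Let $\psi(x)=\E_xG$ be the mean of $G$ when $x_i^*=x$. The model defines it for every $x\in\mathcal K$. Let $\Lambda(Y)$ be the probability of the updates up to time $t$, given the clocks and $\sigma(0)$. The function $\psi$ depends on $x$ only through the average of $\Lambda$ over row $i$.

Differentiating this average in the mean of $Y_{ij}$ amounts to applying $\partial/\partial Y_{ij}$ in the Gaussian channel, and a difference quotient with step at most $\delta$ in the graph channel. On $\mathcal A$, the partial derivatives of $\log\Lambda$ of orders one to three are at most $N^{o(1)}$. Set $\partial=\frac\lambda N\sum_{j\ne i}x_j^*\,\partial/\partial Y_{ij}$. In both channels, up to errors $\delta N^{o(1)}$,
\[
\nabla\psi(x)=\E_x[G\,\partial\log\Lambda],\qquad\nabla^2\psi(x)=\E_x\big[G\big((\partial\log\Lambda)^{\otimes2}+\partial^2\log\Lambda\big)\big].
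\]
On $\mathcal A$ we have
\[
\partial\log\Lambda=U_i(t)+\frac\lambda N\sum_{j\ne i}x_j^*\int_0^t\sigma_i\cdot dM_j+O(N^{-1+o(1)}),
\]
and the middle term has variance $O(T/N)$.

As a process in $t$, $\partial\log\Lambda$ is a martingale with predictable bracket $O(I_t+t/N)$. The process $-\partial^2\log\Lambda$ is increasing and has that bracket as its compensator. Stopping when $I_t$ reaches $3\alpha^2$ gives $\nabla^2\psi=O(\alpha^2)$. Since $P$ is centered with identity covariance,
\[
\E[x_i^*\psi(x_i^*)]=\E\nabla\psi(x_i^*)+O(\alpha^2)=\E[U_i(t)G]+O(\alpha^2).
\]
This proves \eqref{stein}.

Fix an entry $Z_{aa'}$ of $Z_t$. Let $\varphi_1\ge0$ be Lipschitz, equal to $1$ on $[0,1]$ and to $0$ beyond $2$. Let $\varphi_2$ be truncation to $[-1,1]$. Consider
\[
G=1_{\mathcal A}\,\varphi_1(I_t/\alpha^2)\,\varphi_2(Z_{aa'}/\alpha^2)\,\sigma_{ia'}(t).
\]
Recompute $G$ on the same trajectory with $x_i^*$ and row $i$ of $Y$ set to zero. The result is admissible in \eqref{stein}. It differs from $G$ by at most $\alpha^{-2}N^{-1+o(1)}(1+\sum_j|Y_{ij}|)$, whose mean is at most $\alpha^{-2}N^{-1/2+o(1)}$. Since $|U_i|\le N^{o(1)}$ on $\mathcal A$, \eqref{stein} holds for $G$ itself.

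Average its component $a$ over $i$, and use $|y|\le y\,\varphi_2(y/\alpha^2)+\alpha^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{growth}]
Let $\tau=\min(T,\inf\{t:I_t\ge\alpha^2\})$. The following three estimates hold with high probability.

First, $\|U(t)\|_N^2\le O(I_t)+N^{-1/3}$ for all $t\le T$. Indeed, the compensator of $\|U\|_N^2$ is $O(I_t)$, and its martingale part has variance $O(T^2/N)$.

Second, $|m_0|\le N^{-1/3}$, and counting rings gives $|m_t-m_s|=O(|t-s|+N^{-1/3})$. Hence
\begin{equation}\label{sup}
\sup_{t\le\tau}|m_t|=O(\alpha^{2/3}).
\end{equation}

Third, these two bounds give $|Z_t|=O(\alpha^{2/3})$ for $t\le\tau$. With Lemma~\ref{linear}, we get $\int_0^\tau|Z_t|^2dt=o(\alpha^{5/2})$.

Cut $[0,T]$ into windows of a fixed length $B\ge1$, with a uniform random offset. Consider a window that starts at $t_0$ and lies within one stage, and fix $t$ in it. For $s\in[t_0,t]$, both $U(s)-U(t_0)$ and $u^{t-s}(\sigma(s))$ are martingales. The compensator of their product $\ip\cdot\cdot$ has rate $\lambda\beta\,m_s\,k(t,s)$, where
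\[
k(t,s)=\mathcal E(\sigma,u^{t-s})(\sigma(s)).
\]
By regularity of $u^{t-s}$, the martingale part of the product has variance $O(1/N)$. So, with high probability, for $t\le\tau$,
\begin{equation}\label{renewal}
m_t=\lambda\beta\int_{t_0}^tm_s\,k(t,s)\,ds+\ip{U(t_0)}{\sigma(t)}+e_t ,
\end{equation}
where the integral of $|e_t|^2$ over all such windows is at most $\alpha^{5/2}$.

Call the window \emph{good} if the integral operator in \eqref{renewal} has norm at most $(1+\vartheta)/2$ on $L^2$. By (E3) and (E1), the kernel $k(t,s)$ converges in $L^2$ to $R_{t-s}$. Since $R_\ell\succeq0$, the Cauchy--Schwarz inequality bounds the norm of convolution with $R$ by $\|\chi\|$. By the hypothesis and \eqref{sup}, with high probability only $o(T)$ of the windows that start before $\tau$ fail to be good.

Put $J_t=I_{t\wedge\tau}+\alpha^{5/2}$. On a good window, \eqref{renewal} shows that $J$ grows by a factor at most $c_1B$, where $c_1$ does not depend on $B$. On any window, $|m_t|\le O(\|U(t)\|_N)+|Z_t|$, so Gronwall's inequality bounds the factor by $e^{O(B)}$. Therefore
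\[
I_\tau\le\alpha^{5/2}\exp\Big(T\,\frac{\log(c_1B)}B+o(T)\Big).
\]
Since $T=A\log N$, this is smaller than $\alpha^2$ if $B$ is large. So $\tau=T$ with high probability, and \eqref{sup} completes the proof.
\end{proof}

\section{Two union bounds}\label{E}

\begin{proof}[Proof of Lemma~\ref{thin}]
Fix a thin law. Project both coordinates on the range of $\E[\eta\eta^T]$, which we identify with $\R^k$. Let $\theta=1/(10k)$. Choose a compact set $\mathcal G$ of mass greater than $1-\theta$ that has $\varepsilon$-nets of size $O(\varepsilon^{1-k})$. Constants below depend on the law but not on $\varepsilon$.

Suppose $u\in\mathcal K^N$ and the empirical law of $(u_i,(Wu)_i)$ is close enough to the thin law. After projection, $\ip uu$ is bounded below, and at least $(1-\theta)N$ of the pairs are within $\varepsilon$ of $\mathcal G$. Round these pairs to net points $(\hat u_i,\hat z_i)$, and round the other $u_i$ to an $\varepsilon$-grid.

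Since $\|W\|\le3$, we have $|(W\hat u)_i-\hat z_i|=O(\varepsilon)$ on a set of at least $(1-2\theta)N$ sites. The number of choices for the rounded data and this set is at most $O(1)^N\varepsilon^{-(k-1+k\theta)N}$.

For each choice, pick a set $\mathcal J$ of at most $\theta N$ sites for which $N^{-1}\sum_{j\in\mathcal J}\hat u_j\hat u_j^T$ is bounded below. A random subset has this property. Condition on the labels and on all entries of $W$ except those joining $\mathcal J$ to its complement.

The vectors $(W\hat u)_i$ with $i\notin\mathcal J$ are then independent. By the multivariate Berry--Esseen theorem, each lies in a given ball of radius $O(\varepsilon)$ with probability $O(\varepsilon^k)+o(1)$. So each choice has probability at most $O(1)^N\varepsilon^{k(1-3\theta)N}$.

The union bound is $(O(1)\,\varepsilon^{1-4k\theta})^N$, which tends to zero for a small fixed $\varepsilon$. Thus each thin law has an open neighborhood that, with high probability, contains no such empirical law.

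Let $\mathcal O$ be the union of these neighborhoods. Countably many of them already cover $\mathcal O$. Hence, almost surely, the law of $(u^\ell,z^\ell)$ lies outside $\mathcal O$ for all rational $\ell$. So does its limit as $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{sparse}]
For $sN$ an integer, there are $\exp(O(Ns\log(e/s)))$ pairs $(a,a')$. Each $N\ip a{Wa'}$ is centered with variance $O(s^2N)$. It is either Gaussian or a sum of independent terms of size $O(\delta)$. The Gaussian tail bound or Bernstein's inequality, with a union bound over pairs and over $s$, gives the claim with error $O(\delta)$.
\end{proof}

\end{document}
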